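# Density of Markov Perfect Equilibria in Exponential-Utility Investment Games with Idiosyncratic Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Hu, Yang and Zhu found constant Nash equilibria for relative-performance investment games in a jump-diffusion market, and conjectured that there are no others. We study their exponential-utility game with at least three agents, where every stock carries common and idiosyncratic Brownian noise and an idiosyncratic jump, and there is no common jump. For all such parameters, however weak the competition, we prove that bounded Borel Markov perfect equilibria are dense among all feedback profiles. Every bounded continuous profile is approximated by exact equilibria, both in measure and in mean square along the equilibrium wealth process. In contrast, under weak competition the constant equilibrium is the only bounded Lipschitz one. The density theorem is proved by convex integration for the fully nonlinear, nonlocal Hamilton–Jacobi–Bellman system of the game.

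## 1. Introduction

Portfolio games with relative performance concerns are usually solved by looking for constant strategies. The result is then read as the prediction of the model and used as a benchmark for numerical methods. Both uses raise the question of which other equilibria exist once agents may react to each other's wealth.

Lu, Hu, Yang and Zhu [16] derived constant equilibria in a jump-diffusion market. They also trained neural networks over feedback strategies $\pi(t,x_1,\dots,x_n)$, observed convergence to the constant solution, and conjectured that every equilibrium is constant [16, Section 4.3]. In this paper we show that, for exponential utility and under Assumption 2.1, the answer depends on the regularity of the feedback. Among bounded Lipschitz feedbacks the conjecture holds for weak competition. Among bounded Borel feedbacks, *any* bounded continuous trading rule is arbitrarily close to an exact, subgame perfect equilibrium. For example, all agents may short their stocks nearly all the time, although the expected returns are positive.

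The mechanism comes from the jumps. An agent who takes a large position in the direction of her own jump bears a cost that is quadratic in the position, while the cost to each rival is exponential. Very short episodes of leverage can therefore serve as punishments. The difficulty is to trigger them from the current state alone, and to make them optimal for the agent who carries them out.

**Related literature.** Relative-performance portfolio games were studied by Espinosa and Touzi [5] and by Frei and dos Reis [7]. Lacker and Zariphopoulou [15] found the constant equilibria in a log-normal market and left open whether feedback equilibria exist. Our density theorem needs jumps and does not settle their question. Fu and Zhou [8] proved uniqueness among bounded open-loop strategies for Brownian mean field games whose coefficients do not depend on the Brownian paths. For models with jumps, [3, 12] construct deterministic mean field equilibria and approximate Nash equilibria.

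For general stochastic differential games with uncontrolled volatility, Markov equilibria can be obtained from parabolic systems or forward–backward equations [9, 11]. Sets of equilibrium values are studied in [6, 19]. The folk-type results [2, 4] use strategies that remember the past, and incentives provided by rare costly events are familiar from repeated games [1]. Our equilibria are exact and memoryless, on a finite horizon. They occur in a game whose static version has a unique equilibrium.

The scheme of Section 3.2 adapts the convex integration method of Müller and Šverák [18]. For non-uniqueness of this kind in evolution equations, see [10, 17, 20]. The new work is the geometry of Section 4 and the passage from almost-everywhere solutions to equilibria.

**Our contribution.** Under Assumption 2.1 we obtain the following results.

1. Bounded Markov perfect equilibria approximate every bounded continuous feedback profile (Theorem 2.3). The agents may be heterogeneous, and there is no restriction on the horizon or on the strength of competition.
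2. The values of these equilibria solve the coupled HJB system almost everywhere and have locally bounded second derivatives. In this class, a vanishing HJB residual does not identify the constant equilibrium, even approximately.
3. For weak competition, the constant equilibrium is the only bounded Lipschitz one (Theorem 2.5).

Section 2 describes the game and states the theorems. Section 3 reduces Theorem 2.3 to a geometric statement about Hessians, which Section 4 proves. Section 5 lists open questions, and Appendix A proves Theorem 2.5.

## 2. The multi-agent portfolio game

### 2.1. The model and its constant equilibrium

Agent $i\in\mathcal I=\{1,\dots,n\}$ holds the amount $\pi^i_t$ in her own stock, and her wealth satisfies
$$dX^i_t=\pi^i_t\,(\mu_i\,dt+\nu_i\,dW^i_t+\sigma_i\,dB_t+\alpha_i\,dM^i_t).\tag{2.1}$$
Here $B,W^1,\dots,W^n$ are Brownian motions and $M^i$ is a compensated Poisson process of intensity $\lambda_i$, all independent. She maximizes $\mathbb E\,U_i(X_T)$, where
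$$U_i(x)=-\exp\Big(-\frac1{\delta_i}\Big(x_i-\frac{\theta_i}n\sum_kx_k\Big)\Big)=-\exp\Big(-\sum_ka_{ik}x_k\Big).$$
Thus $a_{ii}=a_i:=(1-\theta_i/n)/\delta_i$, and $a_{ik}=-\gamma_i$ for $k\ne i$, with $\gamma_i:=\theta_i/(n\delta_i)$. This is the game of [16, Section 2.1] without the common jump.

**Assumption 2.1.** We have $n\ge3$ and, for every $i$, $\ \mu_i,\nu_i,\sigma_i,\lambda_i,\delta_i>0$, $\ \alpha_i\neq0$ and $\theta_i\in(0,1)$.

This assumption is in force throughout. Since $n\geq3$, we may label the agents so that $\alpha_1\alpha_2>0$. Put
$$\bar\mu_k=\mu_k-\lambda_k\alpha_k,\qquad \Gamma_{kl}=\sigma_k\sigma_l+\nu_k^2\mathbf 1_{k=l},\qquad \bar\Gamma=\max_k\Gamma_{kk}.$$
For a symmetric matrix $Q$ write
$$\langle Q,\pi\rangle=\sum_{k,l}\Gamma_{kl}Q_{kl}\pi_k\pi_l .$$
This is the trace of $Q$ against a positive semidefinite matrix whose trace is at most $\bar\Gamma|\pi|^2$.

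A constant profile $\pi\in\mathbb R^n$, started from $(t,x)$, gives agent $i$ the payoff $e^{(T-t)h_i(\pi)}U_i(x)$, where
$$h_i(\pi)=-\sum_ka_{ik}\bar\mu_k\pi_k+\frac12\sum_{k,l}\Gamma_{kl}a_{ik}a_{il}\pi_k\pi_l+\sum_k\lambda_k\big(e^{-a_{ik}\alpha_k\pi_k}-1\big).$$
We have $\partial_ih_i=(A^\circ\pi)_i-\phi_i(\pi_i)$, with
$$A^\circ_{ik}=\Gamma_{ik}a_ia_{ik},\qquad \phi_i(s)=a_i\big(\bar\mu_i+\lambda_i\alpha_ie^{-a_i\alpha_is}\big).$$
Each $\phi_i$ is decreasing, and $\phi_i(0)>0$. Hence the static best-response map preserves the positive orthant. It is also a contraction for the norm $\max_i\sigma_i|\pi_i|$, with constant $\max_i(n-1)\gamma_i/a_i<1$. So $A^\circ\pi=\phi(\pi)$ has a unique solution $\pi^*$, the constant equilibrium, and $\pi^*_i>0$ for all $i$. The same diagonal dominance shows that $A^\circ$ and $A^\circ-\operatorname{diag}\phi'(\pi^*)$ are invertible.

### 2.2. Markov perfect equilibria

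Let $\pi:[0,T]\times\mathbb R^n\to\mathbb R^n$ be bounded and Borel. A *play* from $(t,x)$ is a weak solution of (2.1) on $[t,T]$ with $X_t=x$ and $\pi^k_s=\pi_k(s,X_{s-})$ for all $k$. A *deviation* of agent $i$ is defined in the same way, except that $\pi^i$ may be any predictable process with $\mathbb E\int_t^T|\pi^i_s|^2ds<\infty$.

**Definition 2.2.** The feedback $\pi$ is a *Markov perfect equilibrium* with values $v^1,\dots,v^n$ if, from every $(t,x)$ and for every $i$:

- a play exists;
- every play gives $\mathbb E\,U_i(X_T)=v^i(t,x)$;
- every deviation of agent $i$ gives $\mathbb E\,U_i(X_T)\le v^i(t,x)$.

The definition involves no selection among weak solutions. Our main result is the following.

**Theorem 2.3.** *Let Assumption 2.1 hold. Let $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ be bounded and continuous, and let $\varepsilon,R>0$. There is a bounded Markov perfect equilibrium $\pi$ with the following properties.*

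1. *The subset of $[0,T]\times[-R,R]^n$ on which $|\pi-f|>\varepsilon$ has Lebesgue measure at most $\varepsilon$.*
2. *Every play from a point $(t,x)\in[0,T]\times[-R,R]^n$ satisfies*
$$\mathbb E\int_t^T|\pi-f|^2(s,X_s)\,ds\le\varepsilon .$$
3. *The values are $v^i=e^{\rho_i(T-t)}(1+u^i)U_i$, where the $\rho_i$ are constants, $\|u\|_{C^1}\le\varepsilon$, and $D^2_xu$ is bounded. They solve the HJB system almost everywhere.*

*For Lebesgue-almost every constant $f\in\mathbb R^n$, property 1 can be obtained for the set $\{\pi\ne f\}$.*

**Corollary 2.4.** *Suppose that $f$ is also Lipschitz. For a play $X$ as in property 2, let $X^f$ solve (2.1) with feedback $f$, the same noise and the same starting point. Then $\mathbb E\sup_s|X_s-X^f_s|^2\le C\varepsilon$, where $C$ depends only on $f$, $T$ and the model.*

*Proof.* Write $\pi(s,X)-f(s,X^f)=(\pi-f)(s,X)+f(s,X)-f(s,X^f)$, and apply the inequalities of Doob and Gronwall. ∎

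**Theorem 2.5.** *Let Assumption 2.1 hold, and fix all parameters except the $\theta_i$. There is $\theta_0>0$ such that, if $\max_i\theta_i\le\theta_0$, then $\pi^*$ is the only bounded Lipschitz Markov perfect equilibrium.*

**Remark 2.6.** The equilibria that we construct are discontinuous. Their bounds and the constants $\rho_i$ depend on $f$ and $\varepsilon$ and are very large. Thus Theorem 2.3 approximates portfolios and wealth, but not payoffs: exponential utility is dominated by the rare punishments. We do not claim that plays are unique in law.

## 3. Convex integration framework

### 3.1. The HJB system and verification

Fix $\rho\in\mathbb R^n$. We use functions $u=(u^0,u^1,\dots,u^n)$ of $(t,x)$. The component $u^0$ belongs to no agent; it will bound the time spent away from the target. We write $D^2$ for the spatial Hessian, and $Q=(Q^0,\dots,Q^n)$ for a tuple of symmetric matrices. The $C^1$ norm of $u$ includes $\partial_tu$.

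The lower-order data are pairs $p=(p_0,\psi)\in\mathbb R^n\times C^1_b(\mathbb R^n;\mathbb R^n)$, with norm $|p|=|p_0|+\|\psi\|_{C^1}$. Omitting $u^0$, set
$$p[u](t,x)=\big(\partial_tu(t,x),\,u(t,x+\cdot)\big).$$
Let $\mathcal L^\pi$ be the generator of (2.1). For smooth $u$, the cost $w^i=e^{\rho_i(T-t)}(1+u^i)|U_i|$ satisfies
$$(\partial_t+\mathcal L^\pi)w^i=e^{\rho_i(T-t)}|U_i|\;H_i(p[u],D^2u,\pi),\tag{3.1}$$
where
$$H_i(p,Q,\pi)=h_i(\pi)-\rho_i+\tfrac12\langle Q^i,\pi\rangle+R_i(p,\pi),$$
$$\begin{aligned}R_i(p,\pi)={}&p_0^i+(h_i(\pi)-\rho_i)\psi^i(0)+\sum_k\pi_k\Big(\bar\mu_k-\sum_l\Gamma_{kl}a_{il}\pi_l\Big)\partial_k\psi^i(0)\\&+\sum_k\lambda_ke^{-a_{ik}\alpha_k\pi_k}\big(\psi^i(\alpha_k\pi_ke_k)-\psi^i(0)\big).\end{aligned}$$
Put $g_i=\partial H_i/\partial\pi_i$. The HJB system requires that each $\pi_i$ minimize $H_i$, with minimum value $0$.

An almost-everywhere solution is not automatically an equilibrium, because an agent who stops trading can keep the state in a null set. We deal with this by placing a severe punishment on the exceptional set.

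**Lemma 3.1.** *Let $\Pi\subset(\mathbb R\setminus\{0\})^n$ be compact. Let $\mathcal K$ be a compact convex set of tuples with $Q^i_{ii}>-a_i^2$ for all $i\in\mathcal I$. There is $\eta>0$ with the following property.*

*Suppose that $u\in C^1(\mathbb R\times\mathbb R^n)$ is periodic in $x$, vanishes for $t\notin(0,T)$, and satisfies $\|u\|_{C^1}\le\eta$ and $D^2u\in\mathcal K$ a.e. Suppose that a Borel map $\pi$ with values in $\Pi$ satisfies*
$$H_i(p[u],D^2u,\pi)=g_i(p[u],D^2u,\pi)=0\quad\text{a.e. in }[0,T]\times\mathbb R^n,\quad i\in\mathcal I.\tag{3.2}$$
*Then the HJB system holds a.e. After a change on a null set, $\pi$ is a Markov perfect equilibrium with values $-w^i$, and its plays spend zero time in any given null set.*

*Proof.* **Step 1: the modification.** As a function of $s=\pi_i$,
$$H_i=\tfrac12\Gamma_{ii}\big[a_i^2(1+\psi^i(0))-2a_i\partial_i\psi^i(0)+Q^i_{ii}\big]s^2+\lambda_ie^{-a_i\alpha_is}\big(1+\psi^i(\alpha_ise_i)\big)+c_1s+c_0 .$$
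Let $Q\in\mathcal K$ and $|p|\le\eta$, with $\eta$ small. Then the bracket is bounded below by a positive constant, and $|c_1|\le C(1+|\pi_{-i}|)$. The term $c_0$ contains the rivals' jumps, each with a factor $1+\psi^i\ge\frac12$, and otherwise grows at most quadratically. Hence
$$\inf_{\pi_i}H_i\ge\tfrac12\sum_{k\ne i}\lambda_ke^{\gamma_i\alpha_k\pi_k}-C(1+|\pi_{-i}|^2).\tag{3.3}$$
Take $\pi^\sharp_k=C'/\alpha_k$, with $C'$ so large that the right side is nonnegative at $\pi^\sharp$ for every $i$.

Let $\mathcal G$ be a Borel set of full measure consisting of Lebesgue points of $D^2u$ at which (3.2) holds. Redefine $\pi=\pi^\sharp$ off $\mathcal G$. Let $u_r$ be space-time mollifications of $u$. Then $u_r\to u$ in $C^1$, $D^2u_r\in\mathcal K$ everywhere, and $D^2u_r\to D^2u$ on $\mathcal G$.

Positivity of the bracket says that $e^{-a_ix_i}(1+u^i_r)$ is convex in $x_i$, and this passes to $u$. So $H_i(p[u],D^2u,\cdot)$ is convex in $\pi_i$, and (3.2) gives the HJB system on $\mathcal G$. Together with (3.3) this yields, for **every** $(t,x)$ and every $s\in\mathbb R$,
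$$\liminf_{r\to0}H_i\big(p[u_r],D^2u_r,(s,\pi_{-i}(t,x))\big)\ge0.\tag{3.4}$$
By (3.3), the quantities in (3.4) are also uniformly bounded below.

**Step 2: plays.** We use two results of Krylov. An SDE with bounded Borel coefficients and uniformly positive definite diffusion matrix has a weak solution [13, Section 2.6]. A continuous Itô process with bounded coefficients and uniformly positive definite diffusion matrix satisfies $\mathbb E\int_0^T|\varphi(s,X_s)|\,ds\le C\|\varphi\|_{L^{n+1}}$ [13, Section 2.3].

The entries of $\pi$ are bounded away from zero, so both results apply between jumps. Choosing the weak solutions measurably in the starting point, and concatenating them at the Poisson times, gives a play. The estimate shows that every play spends zero time in a given null set.

Apply Itô's formula to $w^i_r$, the cost built from $u_r$. The factor $H_i$ in (3.1) is bounded and tends to $0$ on $\mathcal G$, and $X$ has all exponential moments. Dominated convergence gives $\mathbb E|U_i(X_T)|=w^i(t,x)$.

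**Step 3: deviations.** Let $Y=-\sum_ka_{ik}X^k$ along a deviation of agent $i$. We may assume $\mathbb Ee^{Y_T}<\infty$. Let $\tilde{\mathbb P}$ be the Girsanov measure under which $W^i_s+\mu_is/\nu_i$ is a Brownian motion. Under $\tilde{\mathbb P}$, $Y$ is a local martingale plus a bounded drift. The local martingale is a martingale, since its supremum lies in $L^2(\mathbb P)\subset L^1(\tilde{\mathbb P})$. For each stopping time $\tau$, Jensen's inequality gives
$$Y_\tau\le\tilde{\mathbb E}[Y_T\mid\mathcal F_\tau]+C\le\log\mathbb E[e^{Y_T}\mid\mathcal F_\tau]+\frac{\mu_i^2T}{2\nu_i^2}+C .$$
Thus $e^Y$ is of class (D), and so is $w^i_r(s,X_s)$. The latter is therefore a special semimartingale, with drift (3.1). Localization and Fatou's lemma give
$$\mathbb E\,w^i_r(T,X_T)-w^i_r(t,x)\ge\mathbb E\int_t^Te^{\rho_i(T-s)+Y_s}H_i\,ds .$$
Let $r\to0$, and use (3.4) and Fatou's lemma again. We obtain $\mathbb E|U_i(X_T)|\ge w^i(t,x)$. ∎

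### 3.2. Flexible sets

Fix $\varepsilon\in(0,1)$, $K>\max_ia_i^2$ and a compact set $\Pi\subset(\mathbb R\setminus\{0\})^n$. Let
$$\mathcal O=\{Q:\ -a_i^2<Q^i_{ii}<K\text{ for }i\in\mathcal I,\quad Q^0<\varepsilon I\}.$$
Let $\mathcal P$ be the metric space of those $p$ for which each $\partial_i\psi^i$ is $K$-Lipschitz in $x_i$. For a *target* $z\in\Pi$, define the continuous *defect*
$$d_z(p,Q)=\min_{\pi\in\Pi}\Big[\sum_{i\in\mathcal I}\big(|H_i|+|g_i|\big)+\min\big\{|\pi-z|,\ (\langle Q^0,\pi\rangle+1+|\pi|^2)^+\big\}\Big].$$

A *wave* is a tuple $(b_0\,\xi\otimes\xi,\dots,b_n\,\xi\otimes\xi)$ with $b\in\mathbb R^{n+1}$ and $\xi\in\mathbb R^n$. We say that $Q$ *splits* into $Q^+$ and $Q^-$ if it lies on the segment between them and $Q^+-Q^-$ is a wave. A *tree* is obtained from its root by finitely many successive splits. We identify it with the union of its root and its segments.

**Definition 3.2.** An open set $\mathcal U\subset\mathcal P\times\mathcal O$ is *$z$-flexible* if:

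- its projection has compact closure in $\mathcal O$;
- for all $(p,Q)\in\mathcal U$ and $r>0$, the section $\mathcal U_p$ contains a tree with root $Q$ and with $d_z(p,\cdot)<r$ at every leaf.

A tuple $Q$ is *$z$-good* if $(0,Q)$ lies in a $z$-flexible set.

If $Q$ splits into two good tuples, then $Q$ is good. To see this, take the union of their two flexible sets and the set of $(p,Q')$ with $|p|<r$ and $Q'$ at distance less than $r$ from the segment. For small $r$, each added point lies on a translate of the segment whose ends lie in the two flexible sets.

**Proposition 3.3.** *Let $\mathbb T$ be a flat $n$-dimensional torus. Partition $[0,T]\times\mathbb T$, up to boundaries, into finitely many open boxes $\Omega$, each with a target $z_\Omega$. Suppose that $0$ is $z_\Omega$-good for every $\Omega$.*

*Then there is a compact convex $\mathcal K\subset\mathcal O$ such that, for each $\eta>0$, some $u\in C^1(\mathbb R\times\mathbb T)$ vanishing for $t\notin(0,T)$ satisfies*
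$$\|u\|_{C^1}\le\eta,\qquad D^2u\in\mathcal K\ \text{a.e.},\qquad \int_\Omega D^2u=0,\qquad d_{z_\Omega}(p[u],D^2u)=0\ \text{a.e. in }\Omega .$$

*Proof.* **Step 1: realizing a tree.** Fix a tree with root $Q$, a bounded open set $O\subset\mathbb R^{1+n}$ and $r>0$. We claim that there is $\varphi\in C_c^\infty(O;\mathbb R^{n+1})$ with $\|\varphi\|_{C^1}<r$ such that $Q+D^2\varphi$ stays within $r$ of the tree, and equals a leaf outside a subset of $O$ of measure less than $r$.

Consider a single split $Q=\chi Q^++(1-\chi)Q^-$ with wave $b\,\xi\otimes\xi$. Choose a smooth periodic $\Psi$ such that $\Psi''\in[-\chi,1-\chi]$, with the two extreme values taken on intervals that fill most of the period. Multiply $bk^{-2}\Psi(k\,\xi\cdot x)$ by a cutoff with values in $[0,1]$ that equals $1$ on most of $O$, and take $k$ large. For a general tree, repeat this on the open sets where $Q+D^2\varphi=Q^\pm$.

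**Step 2: reducing the defect.** Choose $z_\Omega$-flexible sets $\mathcal U^\Omega\ni(0,0)$, and let $\mathcal K$ be the closed convex hull of their projections. Call $u$ a *subsolution* if it is smooth, has compact support in $\bigcup\Omega$, and satisfies $(p[u],D^2u)\in\mathcal U^\Omega$ on each $\overline\Omega$. The function $0$ is a subsolution. We claim that every subsolution $u$ can be approximated in $C^1$ by subsolutions whose defect has arbitrarily small integral.

Fix $r>0$. For $y\in\Omega$, choose a tree as in Definition 3.2 for $(p[u],D^2u)(y)$. By compactness of the tree there is $r_y>0$ with the following property. If $p[u](y)$ and a point of the tree are perturbed by at most $2r_y$, with $p$ remaining in $\mathcal P$, the pair stays in $\mathcal U^\Omega$; if the point is a leaf, its defect stays below $r$. On a neighborhood of $y$, the pair $(p[u],D^2u)$ varies by less than $r_y$.

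Choose finitely many disjoint open subsets of these neighborhoods that cover all but measure $r$. On each of them add a function from Step 1, with a very small tolerance, and call the result $u'$. Its Hessian lies in $\mathcal O$, so $p[u']\in\mathcal P$. The nonlocal datum $p$ changes everywhere, but by at most $\|u'-u\|_{C^1}$. Since $(p[u],D^2u)(\overline\Omega)$ is a compact subset of $\mathcal U^\Omega$, it follows that $u'$ is a subsolution. Its defect is uniformly bounded, and is less than $r$ outside a set of measure $2r$. This proves the claim.

**Step 3: the limit.** Starting from $u_0=0$, choose subsolutions $u_k$ whose defects tend to $0$ in $L^1$, with
$$\|u_{k+1}-u_k\|_{C^1}\le\frac{2^{-k-1}\eta}{1+\max_{l\le k}\|u_l\|_{C^4}} .$$
They converge in $C^1$ to some $u$. For $l<k$, integration by parts gives $\int D^2(u_k-u_l):D^2u_l=O(2^{-l})$. Hence
$$\|D^2u_k-D^2u_l\|_{L^2}^2=\|D^2u_k\|_{L^2}^2-\|D^2u_l\|_{L^2}^2+O(2^{-l}).$$
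The bounded sequence $\|D^2u_k\|_{L^2}^2$ therefore converges, and $D^2u_k$ is Cauchy in $L^2$. A subsequence converges a.e., and all the assertions follow. ∎

## 4. Construction of the equilibria

We must show that $0$ is $z$-good for almost every $z$. First we find Hessians at which $z$ nearly satisfies the first-order conditions. Then we use leveraged profiles to correct all $2n$ equations in (3.2).

### 4.1. Generic targets and choice of parameters

For small $\vartheta\ge0$, the implicit function theorem gives $\pi^\vartheta$ with
$$(1+\vartheta)A^\circ\pi^\vartheta=\phi(\pi^\vartheta),\qquad \pi^0=\pi^*.$$
Define a matrix $D^\vartheta$ by
$$(D^\vartheta\pi)_i=\pi_{i+1}/\pi^\vartheta_{i+1}-\pi_{i+2}/\pi^\vartheta_{i+2},$$
with indices modulo $n$. It annihilates $\pi^\vartheta$, and its diagonal is zero because $n\ge3$. For $z\in\mathbb R^n$, an integer $m\ge1$ and $\omega\in\{1,-m\}^n$, put
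$$q_i^\vartheta=\frac{\phi_i(z_i)/(1+\vartheta)-(A^\circ z)_i}{(D^\vartheta z)_i},\qquad A^{\vartheta,\omega}=A^\circ+\operatorname{diag}(\omega_iq_i^\vartheta)\,D^\vartheta .$$
Let $\hat\pi=z$ if $\omega=\mathbf 1:=(1,\dots,1)$, and let $\hat\pi=\pi^\vartheta$ otherwise. In both cases
$$(1+\vartheta)A^{\vartheta,\omega}\hat\pi=\phi(\hat\pi).\tag{4.1}$$

Call $z$ *generic* if all $z_i$ and $(D^0z)_i$ are nonzero and if, for all $m$ and $\omega$, the determinant and all entries of $A^{0,\omega}$ are nonzero.

Almost every $z$ is generic. Indeed, each determinant or entry is a polynomial in $q^0$ that does not vanish at $q^0=0$. Also,
$$q_i^0(z)=\frac{a_i\lambda_i\alpha_ie^{-a_i\alpha_iz_i}+\text{an affine function of }z}{(D^0z)_i}.$$
After substitution, a monomial of top degree produces an exponential that no other monomial produces. Distinct exponentials are linearly independent over the rational functions. So, after clearing denominators, we have a nonzero analytic function of $z$, and its zero set is null.

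Now fix $\varepsilon\in(0,1)$ and a finite set $\mathcal Z$ of generic targets. We choose constants in the following order.

**The constants $\Theta$ and $m$.** Let $\xi^i\in\mathbb R^n$ have entries $\xi^i_k=D^\vartheta_{ik}/\Gamma_{ik}$. Choose $\Theta$, depending only on the model, large enough for (4.8) below and such that, at $\vartheta=0$,
$$\Theta\langle\xi^i\otimes\xi^i,\pi^*\rangle>1+(1+\bar\Gamma)|\pi^*|^2\quad\text{for all }i.$$
Then choose $m$ with $(\Theta/m)\sum_i|\xi^i|^2<\varepsilon/4$ at $\vartheta=0$, and put
$$Z^{\vartheta,\omega}=\frac\Theta m\sum_i\omega_i\,\xi^i\otimes\xi^i.$$
For small $\vartheta$, this matrix is less than $\frac\varepsilon4I$, and
$$\langle Z^{\vartheta,\omega},\hat\pi\rangle<-1-|\hat\pi|^2\quad\text{if }\omega\ne\mathbf 1.\tag{4.2}$$

**The weights.** Let $\mathcal A$ be the finite set consisting of $A^\circ$ and the matrices $A^{0,\omega}$ for $z\in\mathcal Z$. Let $\varpi$ be half the smallest of the numbers $\pi^*_l$ and $|z_l|$, $z\in\mathcal Z$. Put $k(1)=2$, and $k(j)=1$ for $j\ne1$. Choose $\kappa\in(0,\frac14)$ so small that, for all $\bar A\in\mathcal A$ and all $j$,
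$$|\alpha_j|\Big(|\bar A_{j,k(j)}|\frac{\varpi}{2\sqrt\kappa}-a_j|\bar\mu_j|-\varpi\sum_l|\bar A_{jl}|\Big)\ge2.\tag{4.3}$$
Set $\kappa_1=\kappa^2$, $\kappa_2=\kappa$, and $\kappa_l=1$ for $l\ge3$. Define
$$\Lambda_i=\sum_{l\ne i}\kappa_l,\qquad \mathcal B=\{b\in\mathbb R^n:\ 0\le b_l\le\kappa_l/(2\varpi^2)\}.$$
Note that $\Lambda_j/\kappa_{k(j)}\ge1/\kappa$ for every $j$.

**The large parameter.** The number $\vartheta$ will be fixed in Section 4.3, and $K$ is chosen last. Put
$$N_i=K^{-3}e^{\gamma_iK},\qquad \rho_i=\Lambda_iN_i,\qquad \Pi=\{\pi:\ \varpi\le|\pi_l|\le K^2\text{ for all }l\}.$$
Below, $c$ and $C$ do not depend on $K$, and $o(1)$ refers to $K\to\infty$. A quantity is *negligible* if it is $O(e^{-cK})$.

**Proposition 4.1.** *For large $K$, the tuple $0$ is $z$-good for every $z\in\mathcal Z$.*

For the proof we describe $Q$ by the affine coordinates $\zeta=(A,F,Q^0)$, where
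$$A_{ik}=A^\circ_{ik}+\Gamma_{ik}Q^i_{ik},\qquad F^i_{kl}=\frac{\Gamma_{kl}Q^i_{kl}}{2N_i}\quad(k,l\ne i).$$
These are coordinates because every $\Gamma_{kl}$ is nonzero. Norms and limits of tuples are taken in them. The condition $Q^i_{ii}>-a_i^2$ reads $A_{ii}>0$.

With $F^i[\pi]=\sum_{k,l\ne i}F^i_{kl}\pi_k\pi_l$, we have
$$\begin{aligned}g_i&=(A\pi)_i-\phi_i(\pi_i)+\partial_{\pi_i}R_i,\\ H_i&=N_i\big(F^i[\pi]-\Lambda_i\big)+\sum_{k\ne i}\lambda_ke^{\gamma_i\alpha_k\pi_k}+\lambda_ie^{-a_i\alpha_i\pi_i}+T_i+R_i .\end{aligned}\tag{4.4}$$
Here $T_i$ is a quadratic polynomial in $\pi$ whose coefficients are affine in $A$ and do not depend on $K$.

The term $R_i$ is linear in $p$. So there is $\eta_K>0$ such that, for $p\in\mathcal P$ with $|p|<\eta_K$ and for $\max_l|\pi_l|\le K^2$,
$$|R_i|+|\nabla_\pi R_i|\le1/K,\qquad \operatorname{Lip}_\pi(\partial_{\pi_i}R_i)\le1+\lambda_i\alpha_i^2e^{-a_i\alpha_i\pi_i}K.\tag{4.5}$$
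Here $\operatorname{Lip}_\pi$ is the local Lipschitz constant. It is not small, because the jump size is controlled.

For $b\in\mathcal B$, let $F(b)$ be given by $F^i(b)[\pi]=\sum_{l\ne i}b_l\pi_l^2$. We use two kinds of directions in $\zeta$-space; all entries not listed are zero.

- $E_j$ has the value $1$ in the entries $F^i_{jj}$, $i\ne j$. Thus it turns $F(b)$ into $F(b+e_j)$.
- $G_j(\zeta)$ agrees with $\zeta$ in the entries $A_{ij}$, $i\in\mathcal I$, and $F^i_{jj}$, $i\ne j$. Its $Q^0$-component is $\Theta\,e_j\otimes e_j$.

### 4.2. Leveraged profiles

The next lemma allows us to move in the directions $E_j$ and $G_j$ while disregarding the opposite end of each split. That end solves (3.2) exactly, with agent $j$ highly leveraged.

Fix $j\in\mathcal I$, $\bar A\in\mathcal A$, $b\in\mathcal B$, $L\ge1$ and $r>0$. Let $\mathcal D$ be the set of $Q$ with
$$|\zeta|<L,\qquad Q^0<\tfrac\varepsilon2I,\qquad |A-\bar A|+|F^j-F^j(b)|<r,$$
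in one of three regimes.

- *Strong:* $b_{k(j)}>0$.
- *Weak:* all $b_l>0$, and we also require $|F-F(b)|<r$ in $\mathcal D$.
- *Initial:* $j=1$, $\bar A=A^\circ$, $b=0$, and we also require $|F^1|<K^{-3}$ in $\mathcal D$.

**Lemma 4.2.** *Let $r$ be small, depending on $(j,\bar A,b)$ but not on $L$, and let $K$ be large. To each $(p,Q)$ with $|p|<\eta_K$ and $Q\in\mathcal D$ one can assign a wave $V(p,Q)$ with the following properties.*

*(a) Uniformly in $(p,Q)$, we have $V=E_j+o(1)$ in the strong and initial regimes, and $V=G_j(\zeta)+o(1)$ in the weak regime.*

*(b) Every open $\mathcal V\subset\{|p|<\eta_K\}\times\mathcal D$ lies in an open set $\widehat{\mathcal V}$ whose projection has compact closure in $\mathcal O$, and such that every $Q\in\widehat{\mathcal V}_p\setminus\mathcal V_p$ leads to a point of $\mathcal V_p$.*

*(c) If $Q\in\mathcal D$, $0<\ell\le L$ and $Q'=Q+\ell V(p,Q)\in\mathcal V_p$, then $Q$ leads to $Q'$.*

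*Here "$Q$ leads to $Q'$" means that $Q$ splits, along a segment in $\widehat{\mathcal V}_p$, into $Q'$ and a point at which every $d_z(p,\cdot)$ is as small as we wish.*

*Proof.* **Step 1: a line of profiles.** Write $k=k(j)$. Define $\pi(s)$ by $\pi_k=s$ and $\pi_l=\varpi$ for $l\ne j,k$. Set $\pi_j=K/\alpha_j$ in the strong and initial regimes, and $\pi_j=K/(2\alpha_j)$ in the weak regime.

In the strong and weak regimes, let $s_0$ solve $F^j(b)[\pi(s_0)]=\Lambda_j$, with the sign for which $\alpha_j\bar A_{jk}s_0<0$. Since $b\in\mathcal B$, we have $b_ks_0^2\ge\Lambda_j/2$, and hence $|s_0|\ge\varpi/\sqrt\kappa$. Let $J$ be the closed interval between $s_0/2$ and $2s_0$.

In the initial regime let
$$J=\{s:\ \tfrac12\rho_1\le\lambda_2e^{\gamma_1\alpha_2s}\le2\rho_1\}.$$
On this interval, $\alpha_2s=K-3\gamma_1^{-1}\log K+O(1)$.

In all regimes, for $s\in J$, we have $\pi(s)\in\Pi$, $|\pi(s)|\le CK$, and $\alpha_i\pi_i\ge-C$ for every $i$. For small $r$ and large $K$, (4.4) and (4.5) give the following facts along $\pi(s)$, $s\in J$.

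1. For every $i$, $|g_i|\le CK$, and $g_i$ is $CK$-Lipschitz in $s$.
2. At the two ends of $J$, $H_j$ has opposite signs and $|H_j|\ge cN_j$. On all of $J$, $|\partial_sH_j|\ge cN_j$.
3. Let $i\ne j$. In the strong and initial regimes, $H_i=\lambda_jK^3N_i(1+o(1))$. In the weak regime, $H_i=N_i\pi_j^2(F^i_{jj}+o(1))$. In all regimes, $N_i\le H_i\le CK^3N_i$ and $|\partial_sH_i|\le CK^3N_i$.
4. $\alpha_j\big(a_j\bar\mu_j-\sum_{l\ne j}A_{jl}\pi_l\big)\ge1$.

For fact 2, the leading term of $H_j$ is $N_j(F^j[\pi]-\Lambda_j)$ in the strong and weak regimes. In the initial regime it is $\lambda_2e^{\gamma_1\alpha_2s}-\rho_1$, because $F^1[\pi]=O(1/K)$. Fact 4 follows from (4.3) in the strong and weak regimes. In the initial regime it follows from $A_{12}\le-c$ and $\alpha_1s\to+\infty$, which is where $\alpha_1\alpha_2>0$ is used.

**Step 2: exact solutions.** Consider
$$\Phi=H_j\Big(2-\sum_{i\ne j}\frac{\pi_ig_i}{H_i}\Big)-\pi_jg_j .$$
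The ratios $\pi_ig_i/H_i$ are negligible, so $\Phi=(2+o(1))H_j+O(K^2)$. By fact 2, $\Phi$ has a zero in $J$. Every zero is interior and satisfies $H_j=O(K^2)$. Fix a zero $s$.

On the hyperplane $\{y_j=1\}$, consider the map
$$y\mapsto\Big(\frac{y_i(\Gamma y)_i}{y\cdot\Gamma y}\Big)_{i\ne j}.$$
It vanishes at $e_j$, where its differential $\operatorname{diag}(\Gamma_{ij}/\Gamma_{jj})$ is invertible. Let $y$ be the unique point near $e_j$ that it sends to $(\pi_ig_i/(2H_i))_{i\ne j}$, and put $\xi_i=y_i\pi_j/\pi_i$. Both $y-e_j$ and $\xi-e_j$ are negligible.

Let $S(\pi')=\langle\xi\otimes\xi,\pi'\rangle$. At $\pi'=\pi(s)$ we have $S=\pi_j^2\,y\cdot\Gamma y$ and $\partial_iS=2\xi_i\pi_j(\Gamma y)_i$. Moreover,
$$H_i\,\partial_iS=g_i\,S\qquad(i\in\mathcal I).\tag{4.6}$$
For $i\ne j$ this is the definition of $y$. For $i=j$ it follows from $\sum_i\pi_i\partial_iS=2S$ and $\Phi=0$.

For $\Theta'\in[\Theta,(1+L)\Theta]$, define $P$ by
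$$P^i=Q^i-\frac{2H_i}S\,\xi\otimes\xi\quad(i\in\mathcal I),\qquad P^0=Q^0-\Theta'\,\xi\otimes\xi .\tag{4.7}$$
Call every such $P$ an *exit point* of $(p,Q)$. The difference $Q-P$ is a wave. By (4.6), all $H_i$ and $g_i$ vanish at $(p,P,\pi(s))$.

For large $K$, the ratio $|\pi|/|\pi_j|$ is bounded by a constant depending only on the model. So a choice of $\Theta$ depending only on the model gives
$$\langle P^0,\pi\rangle\le\bar\Gamma|\pi|^2-\Theta S\le-1-|\pi|^2 .\tag{4.8}$$
Thus $d_z(p,P)=0$ for every $z$.

**Step 3: the direction.** By (4.6), the $A_{il}$-entry of $Q-P$ equals $\Gamma_{il}\xi_lg_i/(\pi_j(\Gamma y)_i)$. Its $F^i_{ll'}$-entry equals $\Gamma_{ll'}\xi_l\xi_{l'}H_i/(SN_i)$. Up to negligible errors, the only nonzero components of $Q-P$ are therefore
$$A_{ij}:\ \frac{g_i}{\pi_j},\qquad F^i_{jj}\ (i\ne j):\ \frac{H_i}{N_i\pi_j^2},\qquad Q^0:\ \Theta'\,e_j\otimes e_j .\tag{4.9}$$
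The ratio $g_i/\pi_j$ is bounded, and it equals $A_{ij}+o(1)$ in the weak regime.

Choose an exit point with $\Theta'=\Theta$. Put $V=Q-P$ in the weak regime, and $V=(Q-P)/(\lambda_j\alpha_j^2K)$ otherwise. Fact 3 and (4.9) give (a).

At any exit point, $A$ is bounded independently of $K$, and $A_{ii}\ge c$ for $i\ne j$. By fact 4,
$$A_{jj}(P)=\frac{a_j\bar\mu_j-\sum_{l\ne j}A_{jl}\pi_l+o(1)}{\pi_j}\ge\frac1{2K}.$$
So $\mathcal D$ and all exit points lie in a compact convex subset of $\mathcal O$.

**Step 4: the segments.** Write $Q_\chi=(1-\chi)Q+\chi P$ for $\chi<1$. At $\pi(s)$, the vector $(H,g)$ for $Q_\chi$ is $1-\chi$ times the vector for $Q$. Hence $s$ remains a zero of $\Phi$, with the same $\xi$. Formula (4.7), applied to $Q_\chi$ with $(1-\chi)\Theta'$, returns $P$.

Let $\widehat{\mathcal V}$ consist of all $(p,Q_\chi)$ where $(p,Q)\in\mathcal V$, $P$ is an exit point of $(p,Q)$, and $0\le\chi<1$. The defect tends to $0$ as $\chi\to1$, which gives the splitting in (b). In the situation of (c), the previous paragraph, with $-L\le\chi<0$, shows that the exit point chosen for $Q$ is also an exit point of $(p,Q')$. This gives (c).

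It remains to prove that $\widehat{\mathcal V}$ is open. Fix $(p,Q_\chi)\in\widehat{\mathcal V}$, with its zero $s$. We first show that $s'\mapsto\Phi(p,Q_\chi,\pi(s'))$ changes sign at $s$.

Passing from $Q$ to $Q_\chi$ changes $\partial_sH_i$ at $s$ by $-\chi H_i\partial_kS/S=-\chi H_ig_k/H_k$, a negligible multiple of $H_i$. It changes the slope of $g_i$ by a negligible amount, by (4.9). So the derivative bounds in facts 1–3 persist at $s$.

As a function of $(H,g)$, $\Phi$ is homogeneous of degree one. Its partial derivatives in these variables at the zero are therefore independent of $\chi$. They are $2+o(1)$ in $H_j$, $O(K^4N_i^{-2})$ in $H_i$ for $i\ne j$, and $O(K)$ in each $g_i$. The derivative in the explicit variable $\pi_k$ is negligible. Consequently, for $s'$ close enough to $s$,
$$\frac{\Phi(p,Q_\chi,\pi(s'))}{s'-s}=(2+o(1))\,\partial_sH_j+O(K^2),$$
where $\partial_sH_j$ is evaluated at $s$. Since $|\partial_sH_j|\ge cN_j$, the sign changes.

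Now let $(p',Q')$ be close to $(p,Q_\chi)$. By continuity, $\Phi(p',Q',\pi(\cdot))$ has a zero $s'\in J$ close to $s$. Formula (4.7), with $(1-\chi)\Theta'$, gives a point $P'$ close to $P$. Then $Q''=(Q'-\chi P')/(1-\chi)$ is close to $Q$, so $(p',Q'')\in\mathcal V$. By the scaling at the start of this step, $P'$ is an exit point of $(p',Q'')$. Hence $(p',Q')\in\widehat{\mathcal V}$. ∎

**Corollary 4.3.** *Let $0<\ell\le L$, and suppose that $Q$ and $Q'=Q+\ell V(0,Q)$ lie in $\mathcal D$. If $Q'$ is $z$-good, then so is $Q$.*

*Proof.* Let $\mathcal U\ni(0,Q')$ be flexible, and put $\mathcal V=\mathcal U\cap(\{|p|<\eta_K\}\times\mathcal D)$. By (b), $\mathcal U\cup\widehat{\mathcal V}$ is flexible. By (c), it contains $(0,Q)$. ∎

### 4.3. Proof of Proposition 4.1

We apply Lemma 4.2 to finitely many triples $(j,\bar A,b)$, all evaluated at $\vartheta=0$. Their radii $r$ can thus be fixed before $\vartheta$. We take $L$ larger than all the norms and step lengths that occur.

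**Step 1: a flexible set for each $\omega$.** Fix $z\in\mathcal Z$ and $\omega$. Put
$$b^\vartheta_l=\frac{\kappa_l}{(1+2\vartheta)\hat\pi_l^2},\qquad \zeta^{\vartheta,\omega}=\big(A^{\vartheta,\omega},F(b^\vartheta),Z^{\vartheta,\omega}\big).$$
The error vector
$$\mathsf e(p,Q)=\big(g_i(p,Q,\hat\pi),\ H_i(p,Q,\hat\pi)/N_i\big)_{i\in\mathcal I}\in\mathbb R^{2n}$$
is affine in $\zeta$. By (4.4) and (4.5), it converges as $K\to\infty$, uniformly in $|p|<\eta_K$, to the affine map
$$\bar{\mathsf e}(\zeta)=\big(A\hat\pi-\phi(\hat\pi),\ (F^i[\hat\pi]-\Lambda_i)_i\big).$$
The linear part of $\bar{\mathsf e}$ sends $G_j(\zeta^{\vartheta,\omega})$ and $b^\vartheta_jE_j$ respectively to
$$\mathsf f_j=\Big(\hat\pi_jA^{\vartheta,\omega}e_j,\ \frac{\kappa_j(\mathbf 1-e_j)}{1+2\vartheta}\Big),\qquad \mathsf f_{n+j}=\Big(0,\ \frac{\kappa_j(\mathbf 1-e_j)}{1+2\vartheta}\Big).$$
Because $z$ is generic, these $2n$ vectors form a basis, with a uniformly bounded inverse for small $\vartheta$. By (4.1),
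$$\bar{\mathsf e}(\zeta^{\vartheta,\omega})=-\vartheta\sum_{l=1}^{2n}\mathsf f_l .\tag{4.10}$$
Write $\mathsf e(p,Q)=-\sum_lc_l\mathsf f_l$ and $\bar c=\sum_lc_l$.

Apply Lemma 4.2 with $(\bar A,b)=(A^{0,\omega},b^0)$. Let $V_j$ be the weak wave for agent $j$, and let $V_{n+j}$ be $b^\vartheta_j$ times her strong wave. By Lemma 4.2(a), there are $r_1,C_1>0$, independent of small $\vartheta$, such that the following hold on the ball $|\zeta-\zeta^{\vartheta,\omega}|<r_1$ when $K$ is large.

- The ball lies in all $2n$ sets $\mathcal D$, and (4.2) holds with $Q^0$ in place of $Z^{\vartheta,\omega}$.
- $|V_l|\le C_1/2$ for every $l$.
- Adding $\ell V_l$ to $Q$ changes $(c_1,\dots,c_{2n})$ by $-\ell(e_l+\mathsf r)$, where every entry of $\mathsf r$ has modulus at most $1/(8n)$.

Fix $\vartheta>0$ small enough for this and for Step 2, with $2n\vartheta C_1<r_1$ for all $z$ and $\omega$. Define the open set
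$$\mathcal V=\Big\{(p,Q):\ |p|<\eta_K,\quad \min_lc_l>\frac{\bar c}{4n},\quad |\zeta-\zeta^{\vartheta,\omega}|+C_1\bar c<r_1\Big\}.$$
The middle condition forces $\bar c>0$. By (4.10), the section of $\mathcal V$ at $p=0$ contains a fixed neighborhood of $\zeta^{\vartheta,\omega}$ for all large $K$.

Let $(p,Q)\in\mathcal V$. Choose $l$ with $c_l$ maximal, and put $\ell=\bar c/(8n)$ and $Q'=Q+\ell V_l$. Denote the new coefficients by primes. Then
$$\bar c'\le\bar c-\tfrac34\ell,\qquad c'_l>\frac{\bar c}{2n}-2\ell=\frac{\bar c}{4n},\qquad c'_{l'}>\frac{\bar c-\ell/2}{4n}\quad(l'\ne l).$$
Also, $|\zeta-\zeta^{\vartheta,\omega}|+C_1\bar c$ decreases. So $(p,Q')\in\mathcal V$, and $Q$ leads to $Q'$ by Lemma 4.2(c).

Iterating makes $\bar c$, and hence $\mathsf e$, tend to zero geometrically. The defect $d_z$ then tends to zero as well: its last term vanishes at $\hat\pi$, either because $\hat\pi=z$ or by (4.2). Together with Lemma 4.2(b), this shows that the union of the $2n$ sets $\widehat{\mathcal V}$ is $z$-flexible. Thus, for large $K$, every tuple in a fixed neighborhood of $\zeta^{\vartheta,\omega}$ is $z$-good.

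**Step 2: reaching these neighborhoods from $0$.** Take $p=0$. Fix $b_*>0$ smaller than every $b^0_l$, for all $z$ and $\omega$. The tuple $Q=0$ has coordinates $(A^\circ,0,0)$. Starting there, we perform four operations.

1. Add $b_*$ times the initial wave. By (4.9), $F^1$ remains negligible, so we stay in the initial set $\mathcal D$. We reach $(A^\circ,F(b_*e_1),0)+o(1)$.
2. Add $b_*$ times the strong wave for $j=2$. We reach $(A^\circ,F(b_*e_1+b_*e_2),0)+o(1)$.
3. For $i=1,\dots,n$ in turn, split every current point by adding $\omega_i\in\{1,-m\}$ times the following wave. Its vector is $\xi^i+e_i/K$. Its coefficient is $\Theta/m$ in component $0$, $Kq^\vartheta_i$ in component $i$, and zero otherwise. Up to $o(1)$, this wave adds $q^\vartheta_i$ times row $i$ of $D^\vartheta$ to row $i$ of $A$, and adds $(\Theta/m)\,\xi^i\otimes\xi^i$ to $Q^0$. The $2^n$ leaves are
$$\big(A^{\vartheta,\omega},F(b_*e_1+b_*e_2),Z^{\vartheta,\omega}\big)+o(1).$$
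4. At each leaf, for $j=1,\dots,n$ in turn, add the positive multiple of the strong wave for $j$ that raises $b_j$ to $b^\vartheta_j$. The condition $b_{k(j)}>0$ holds each time. We reach $\zeta^{\vartheta,\omega}+o(1)$.

A strong move for $j$ changes $A$, $F^j$ and $Q^0$ by $o(1)$. So both of its endpoints lie in the relevant set $\mathcal D$, once $\vartheta$ is small and $K$ is large.

The final points are good by Step 1. Going backwards, Corollary 4.3 and the observation after Definition 3.2 show that $0$ is good. ∎

### 4.4. Proof of Theorem 2.3

We use the construction with a small $\varepsilon'\in(0,1)$ in place of $\varepsilon$. Let $\mathbb T$ be the torus $[-R',R')^n$, with $R'>R$. Partition $[0,T]\times\mathbb T$ into small boxes, so that $[0,T]\times[-R,R]^n$ is a union of closed boxes. Choose generic targets with $|z_\Omega-f|<\varepsilon'$ on $\Omega$, and let $z(t,x)$ be the resulting periodic step function.

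Propositions 4.1 and 3.3 give a function $u$ with $\|u\|_{C^1}\le\eta$, where $\eta$ may be chosen after $K$ and $\mathcal K$. Let $\pi(t,x)\in\Pi$ be a Borel selection of minimizers in the definition of the defect. Then (3.2) holds. For small $\eta$, Lemma 3.1 turns $\pi$ into a Markov perfect equilibrium with property 3. Moreover, almost everywhere,
$$D^2u^0\le\varepsilon'I,\qquad\text{and}\qquad \langle D^2u^0,\pi\rangle\le-1-|\pi|^2\ \text{ on }\{\pi\ne z\}.\tag{4.11}$$

On $\{\pi\ne z\}$, the matrix $D^2u^0$ therefore has an eigenvalue at most $-1/\bar\Gamma$. Hence $\Delta u^0\le n\varepsilon'-\bar\Gamma^{-1}\mathbf 1_{\pi\ne z}$. Integrating over a box gives
$$|\Omega\cap\{\pi\ne z\}|\le n\bar\Gamma\varepsilon'|\Omega|.$$
This proves property 1 for small $\varepsilon'$. If $f$ is a generic constant, we take $z=f$ and obtain the last assertion of the theorem.

Next, apply Itô's formula to mollifications of $u^0$ along a play, and pass to the limit as in Lemma 3.1. The boundary, time-derivative, drift and jump terms are bounded by a $K$-dependent multiple of $\eta$. For small $\eta$ we get
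$$\mathbb E\int_t^T\langle D^2u^0,\pi\rangle\,ds\ge-\varepsilon'.$$
By (4.11),
$$\mathbb E\int_t^T(1+|\pi|^2)\mathbf 1_{\pi\ne z}\,ds\le C\varepsilon',$$
where from now on $C$ depends only on the model, $T$ and $\sup|f|$. Therefore $\mathbb E\int|\pi-z|^2ds\le C\varepsilon'$ and $\mathbb E\int|\pi|^2ds\le C$.

By Doob's inequality, a play started in $[-R,R]^n$ leaves $(-R',R')^n$ with probability at most $C(R'-R)^{-2}$. Hence
$$\mathbb E\int_t^T|\pi-f|^2ds\le C\varepsilon'+C(R'-R)^{-2}.$$
Taking $R'$ large and $\varepsilon'$ small proves property 2. ∎

## 5. Conclusion

Under Assumption 2.1, the exponential-utility game has a unique constant equilibrium. For weak competition it has no other bounded Lipschitz equilibrium. Nevertheless, its bounded Borel Markov perfect equilibria approximate every bounded continuous feedback profile. Singling out the constant equilibrium therefore requires more than Markov perfection, for instance regularity of the strategies. The same applies to any convergence proof for a numerical method that is meant to identify its limit as the constant equilibrium.

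Several cases remain open. The construction uses a third agent, the common Brownian motion and the idiosyncratic jumps. It does not cover two agents, independent stocks or the log-normal market of [15]. We have also not treated power utility, or the common jump that appears in the experiments of [16]. Finally, it would be useful to know which regularity between Borel and Lipschitz separates density from uniqueness.

## Appendix A. Proof of Theorem 2.5

Take $\rho_i=h_i(\pi^*)$, and assume $\bar\theta:=\max_i\theta_i\le\frac12$. The constants $C$ below do not depend on $\theta\in[0,\frac12]^n$ or on the equilibrium considered. The proof of Lemma 3.1, with $u=0$ and no exceptional set, shows that $\pi^*$ is a Markov perfect equilibrium.

Let $\pi$ be a bounded Lipschitz equilibrium. We use only deviations in which an agent holds a constant position for an interval of time and then returns to $\pi$. These have strong solutions.

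If $\pi=\pi^*$ on $(t_1,T]\times\mathbb R^n$, then $v^i(t_1,\cdot)$ is a positive multiple of $U_i$, so $t_1$ can be treated as the horizon. It therefore suffices to prove that $\pi=\pi^*$ on some strip $[T-r^2,T]\times\mathbb R^n$.

**Step 1: the terminal time.** By Itô's formula, holding the position $s$ on $[t,T]$ gives agent $i$ the payoff
$$U_i(x)\big(1+(T-t)\,h_i(s,\pi_{-i}(T,x))+o(T-t)\big).$$
The play gives the same expression with $s=\pi_i(T,x)$. So $\pi(T,x)$ is a static equilibrium, and $\pi(T,\cdot)=\pi^*$.

**Step 2: the values.** On the strip, use the norm $\|\varphi\|=\sup|\varphi|+r^{1/2}[\varphi]$. Here $[\cdot]$ is the $\frac12$-Hölder seminorm for the distance $|x-x'|+|t-t'|^{1/2}$. Since $\pi$ is Lipschitz, Step 1 gives $\Delta:=\|\pi-\pi^*\|\to0$ as $r\to0$.

Rescaling the constant-coefficient Schauder estimate [14, Chapters 8–9] shows that the bounded solution of $\partial_tu+\frac12\langle D^2u,\pi^*\rangle=\varphi$, $u(T,\cdot)=0$, satisfies
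$$\|u\|_*:=\|D^2u\|+r^{-1}\|\nabla u\|+r^{-2}\|u\|\le C\|\varphi\|,$$
with $C$ independent of $r$.

The equation $H_i(p[u],D^2u,\pi(t,x))=0$ is linear in $u^i$, with source term $h_i(\pi)-h_i(\pi^*)$. Its operator differs from the one above by terms of norm $o(1)\|u^i\|_*$ as $r\to0$. For the jump terms this uses the Lipschitz continuity of $\pi$. So, for small $r$, a Neumann series gives a classical solution with $u^i(T,\cdot)=0$.

We have $\partial_ih_i(\pi^*)=0$, and $|\partial_kh_i(\pi^*)|\le C\bar\theta$ for $k\ne i$. Therefore
$$\|u^i\|_*\le C\|h_i(\pi)-h_i(\pi^*)\|\le C(\bar\theta+\Delta)\Delta .$$
By Itô's formula, $v^i=e^{\rho_i(T-t)}(1+u^i)U_i$ on the strip.

**Step 3: optimality.** Constant deviations on short intervals, together with (3.1), show that $\pi_i(t,x)$ minimizes $H_i$. Hence $g_i=0$, that is,
$$(A^\circ\pi)_i-\phi_i(\pi_i)=-\sum_k\Gamma_{ik}\pi_k\,\partial_{ik}u^i-\partial_{\pi_i}R_i .$$
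For small $r$, the right side has norm at most $C\|u^i\|_*$. The map $\pi\mapsto A^\circ\pi-\phi(\pi)$ has a Lipschitz inverse near $\pi^*$, uniformly in $\theta$. We conclude that
$$\Delta\le C(\bar\theta+\Delta)\Delta .$$
If $C\bar\theta\le\frac12$, this forces $\Delta=0$ for small $r$. ∎
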